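# On the Exact Size of the Chattering Region of SARSA with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear function approximation, the weights of SARSA can oscillate forever. Zhang, Tachet des Combes and Laroche (2023) confined this oscillation to a ball, assuming a projection step, a Lipschitz policy improvement operator and small rewards. Their radius grows linearly with the projection radius. We remove all three assumptions and determine the worst-case radius exactly. Let $\gamma$ be the discount factor, let $\kappa$ bound the condition number of the feature covariance, and put $\mu=2\sqrt{\kappa(1-\gamma^2)}/(\kappa(1+\gamma)+1-\gamma)$. Suppose the TD fixed points of the behaviors available at a weight $w$ lie within $\rho+L\|w-u\|$ of a point $u$, with $L<\mu$. Then SARSA converges almost surely to the ball of radius $\rho/(\mu-L)$ around $u$. For Lipschitz and for $\epsilon$-greedy operators, every moment of the distance to this ball decays at the optimal rate. Examples with two features show that neither the radius nor the threshold $\mu$ can be improved. Whenever the earlier bound beats the trivial one, our radius is zero.

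## 1. Introduction

SARSA (Rummery & Niranjan, 1994) learns action values from a single trajectory. At every step, a *policy improvement operator* turns the current estimate into the policy that picks the next action. With linear function approximation, this feedback can make the weights *chatter* (Gordon, 1996). Sutton (1999) asked for a theory of this behavior. Two basic questions are how large the chattering region is and how quickly it is reached.

Gordon (2001) proved convergence to a region when the policy is frozen during each episode. Perkins & Precup (2003) proved convergence to a point when every policy is evaluated completely and the resulting iteration is a contraction. For per-step policy improvement, Melo et al. (2008) and Zou et al. (2019) obtained convergence to a point for operators with a small Lipschitz constant. Zhang et al. (2023) allowed any Lipschitz constant and gave a rate of convergence to a ball. Their theorem needs a projection and small rewards, and it excludes $\epsilon$-greedy policies.

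This paper strengthens that theorem in three ways.

1. **The radius.** We give a radius that holds for every exploring operator, with or without projection (Theorem 4.3). It is the exact worst case, already for $\epsilon$-softmax operators and, when $L=0$, for $\epsilon$-greedy operators (Theorem 4.5).
2. **The threshold.** Let $L_w$ be the Lipschitz constant of the map from a weight to the TD fixed point of its policy. If $L_w<\mu$, the region is a single point (Corollary 4.4). No larger threshold is valid. In particular, SARSA can miss the fixed point even when approximate policy iteration is a contraction.
3. **The rate.** We prove rates of optimal order in all moments, including for $\epsilon$-greedy SARSA along one trajectory. The tool is a drift inequality for stochastic approximation that needs no continuity of the transition kernel (Theorem 3.4).

| | Zou et al. | Gopalan & Thoppe | Zhang et al. | This paper |
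|---|---|---|---|---|
| operator | small Lipschitz constant | $\epsilon$-greedy | Lipschitz | any exploring operator |
| single trajectory | ✓ | ✗ | ✓ | ✓ |
| no projection needed | ✗ | ✓ | ✗ | ✓ |
| convergence rate | ✓ | ✗ | ✓ | ✓ |
| radius with matching lower bound | n/a | ✗ | ✗ | ✓ |

*Table 1. Analyses of linear SARSA with per-step policy improvement.*

## 2. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|a\|_\Sigma^2=a^\top\Sigma a$, and $|\cdot|_1$ for the sum of the absolute values of all entries. For a random variable, $\|Z\|_{L^m}=(\mathbb E|Z|^m)^{1/m}$. For $w\neq0$, $\hat w=w/\|w\|$.

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $p$, reward $r$ and discount factor $\gamma\in[0,1)$. The features $x(s,a)\in\mathbb R^K$ form the rows of $X$. A policy improvement operator is a map $w\mapsto\pi_w$. Writing $Y_t=(S_t,A_t)$, linear SARSA is

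$$
\begin{aligned}
&S_{t+1}\sim p(\cdot|Y_t),\qquad A_{t+1}\sim\pi_{w_t}(\cdot|S_{t+1}),\\
&w_{t+1}=\Gamma\Big(w_t+\alpha_t\big(r(Y_t)+\gamma x(Y_{t+1})^\top w_t-x(Y_t)^\top w_t\big)x(Y_t)\Big).
\end{aligned}\tag{1}
$$

Here $\Gamma$ projects onto the centered ball of radius $C_\Gamma\in(0,\infty]$, and $C_\Gamma=\infty$ means no projection. The initial weight is deterministic, with $\|w_0\|\le C_\Gamma$.

The two standard operators choose a uniform action with probability $\epsilon$. Otherwise, the *$\epsilon$-softmax* operator with temperature $\iota$ samples proportionally to $\exp(x(s,a)^\top w/\iota)$, and the *$\epsilon$-greedy* operator takes a maximizer of $x(s,a)^\top w$. Ties are broken by any fixed, possibly randomized, rule that depends only on the state and the set of maximizers.

Let $P$ be an irreducible transition matrix on $\mathcal S\times\mathcal A$ with stationary distribution $d_P$, and let $D_P=\operatorname{diag}(d_P)$. For $X$ of full column rank, define

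$$
\Sigma_P=X^\top D_PX,\quad M_P=X^\top D_P(I-\gamma P)X,\quad b_P=X^\top D_Pr,\quad w_P^*=M_P^{-1}b_P.
$$

We call $w_P^*$ the *TD fixed point* of $P$. The policy $\pi_w$ induces $P_w((s,a),(s',a'))=p(s'|s,a)\pi_w(a'|s')$.

The result we improve is Theorem 4.4 of Zhang et al. (2023). It assumes a Lipschitz, uniformly ergodic and exploring operator, $\|X\|=1$, small initial learning rates, and $\sup_w\|w^*_{P_w}\|\le C_\Gamma<\infty$. It also assumes that the rewards are small enough for $w\mapsto w^*_{P_w}$ to have a Lipschitz constant $L_w<1$. With $w_*$ the fixed point of this map and $\eta=(1-\gamma)\inf_w\lambda_{\min}(\Sigma_{P_w})$, it states

$$
\mathbb E\|w_t-w_*\|\le\frac{6\sqrt2\,L_w(1+4C_\Gamma)}{\eta(1-L_w)}+o(1).\tag{2}
$$

For the learning rates of Assumption 3.3 below, the $o(1)$ term is $\mathcal O(t^{-\epsilon_\alpha/2}\log t)$ if $\epsilon_\alpha<1$. If $\epsilon_\alpha=1$, it is $t^{-\min\{1/2,\,\eta c_\alpha/6\}}$ up to logarithmic factors.

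## 3. Stochastic Approximation with Discontinuously Changing Markov Chains

Let $\mathcal Y$ be a finite set and $\{P_w:w\in\mathbb R^K\}$ any family of transition matrices on it. With $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$, consider

$$
\Pr(Y_{t+1}=y\mid\mathcal F_t)=P_{w_t}(Y_t,y),\qquad w_{t+1}=\Gamma\big(w_t+\alpha_tg(w_t,Y_t,Y_{t+1})\big).\tag{3}
$$

Each $w_t$ takes finitely many values, so measurability and integrability are automatic.

Near a discontinuity of $w\mapsto P_w$, the side on which $w_t$ lies can be correlated with $Y_t$. Different rows of the effective transition matrix may then come from different sides. We therefore take closures row by row:

$$
G_y=\operatorname{cl}\{(w,P_w(y,\cdot)):w\in\mathbb R^K\},\qquad \mathcal Q_y=\operatorname{cl}\{P_w(y,\cdot):w\in\mathbb R^K\},
$$

$$
\mathcal P(w)=\{P:(w,P(y,\cdot))\in G_y\ \forall y\},\qquad \mathcal P=\{P:P(y,\cdot)\in\mathcal Q_y\ \forall y\}.
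$$

The set $\mathcal P$ is compact, and $P_w\in\mathcal P(w)\subseteq\mathcal P$. At a continuity point, $\mathcal P(w)=\{P_w\}$. Put

$$
\Delta_y(w,q)=\min_{(w',q')\in G_y}\big(\|w-w'\|+|q-q'|_1\big),\qquad \Delta(w,P)=\sum_y\Delta_y(w,P(y,\cdot)).
$$

Each $\Delta_y$ is 1-Lipschitz and at most 2 on probability vectors. Moreover, $\Delta(w,P)=0$ if and only if $P\in\mathcal P(w)$.

We call the family *regular* if there is $H<\infty$ with the following property. For every $(w,P)\in\mathbb R^K\times\mathcal P$, some $w'$ and $P'\in\mathcal P(w')$ satisfy

$$
\|w-w'\|+|P-P'|_1\le H\Delta(w,P).
$$

Lipschitz operators and $\epsilon$-greedy operators both give regular families (Lemma C.3).

**Assumption 3.1** (Irreducibility). Every $P\in\mathcal P$ is irreducible.

**Assumption 3.2** (Lipschitz increments). Each $g(\cdot,y,y')$ is Lipschitz.

**Assumption 3.3** (Learning rates). $\alpha_t=c_\alpha/(t_0+t)^{\epsilon_\alpha}$, where $c_\alpha,t_0>0$ and $\epsilon_\alpha\in(0,1]$.

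Define the mean field $\bar g_P(w)=\sum_{y,y'}d_P(y)P(y,y')g(w,y,y')$. Since $d_P^\top=\mathbf 1^\top(I-P+\mathbf 1\mathbf 1^\top)^{-1}$, the map $P\mapsto d_P$ is Lipschitz on $\mathcal P$, and $d_{\min}:=\min_{P,y}d_P(y)>0$. In particular, $\bar g_P(w)$ is Lipschitz in $(w,P)$ on bounded sets.

The usual way to remove Markovian noise is to solve a Poisson equation for $P_w$ (Benveniste et al., 1990). That solution inherits the jumps of $P_w$. We instead let an adversary choose each row from $\mathcal Q_y$, at a price proportional to $\Delta_y$. The bias function of this average-reward control problem is locally Lipschitz in $w$ for every family, which gives the following recursion.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold. Let $V:\mathbb R^K\to\mathbb R$ have a Lipschitz gradient and satisfy $V\circ\Gamma\le V$. Suppose a function $f$ and a constant $N\ge0$ satisfy*

$$
\langle\nabla V(w),\bar g_P(w)\rangle\le f(w)+N\Delta(w,P)\qquad\text{for all }w\in\mathbb R^K,\ P\in\mathcal P.\tag{4}
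$$

*Then there are adapted sequences $U_t,\xi_t$ with $\mathbb E[\xi_{t+1}|\mathcal F_t]=0$, and a constant $C$ independent of $t$ and $t_0$, such that whenever $t_0+t\ge1$ and $\alpha_t\le1$,*

$$
U_{t+1}\le U_t+\alpha_tf(w_t)+\alpha_t\xi_{t+1}+C\alpha_t^2(1+\|w_t\|^2),\tag{5}
$$

$$
\alpha_t^{-1}|U_t-V(w_t)|+|\xi_{t+1}|\le C\|\nabla V(w_t)\|(1+\|w_t\|).\tag{6}
$$

The proof is in Section A.1. To obtain rates, we need the mean field to point inward.

**Assumption 3.5** (Drift).

(i) There are $\nu_0>0$ and $C_0$ with $\langle w,\bar g_P(w)\rangle\le-\nu_0\|w\|^2+C_0$ for all $w$ and all $P\in\mathcal P$.

(ii) There are $u$ with $\|u\|\le C_\Gamma$, $R\ge0$ and $\nu>0$ such that, whenever $\|w-u\|>R$ and $P\in\mathcal P(w)$,

$$
\langle w-u,\bar g_P(w)\rangle\le-\nu\|w-u\|(\|w-u\|-R).
$$

Define

$$
\beta_t(\nu)=\begin{cases}
t^{-\nu c_\alpha},&\epsilon_\alpha=1,\ \nu c_\alpha<1/2,\\
t^{-1/2}\log^{1/2}t,&\epsilon_\alpha=1,\ \nu c_\alpha=1/2,\\
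t^{-\epsilon_\alpha/2},&\text{otherwise.}
\end{cases}
$$

In rate statements, $\mathcal O(\cdot)$ refers to $t\to\infty$, and its constant may depend on everything except $t$.

**Corollary 3.6.** *Let Assumptions 3.1–3.3 and 3.5 hold.*

*(i) For all $R'>R$ and $k>0$, $\Pr(\sup_{s\ge t}\|w_s-u\|>R')=\mathcal O(t^{-k})$. Hence $\limsup_t\|w_t-u\|\le R$ almost surely.*

*(ii) If the family is regular, then $\big\|(\|w_t-u\|-R)_+\big\|_{L^m}=\mathcal O(\beta_t(\nu))$ for every $m\ge1$.*

The proof is in Section A.2.

## 4. SARSA with Linear Function Approximation

We apply Section 3 with $\mathcal Y=\mathcal S\times\mathcal A$.

**Assumption 4.1** (Exploration). The uniform policy induces an irreducible chain, and $\inf_{w,s,a}\pi_w(a|s)>0$.

**Assumption 4.2** (Features). $\operatorname{rank}X=K$.

Both follow from the assumptions of Zhang et al. (2023). For a continuous operator, $\mathcal P(w)=\{P_w\}$. For the $\epsilon$-greedy operator the same holds away from ties. At a tie, the members of $\mathcal P(w)$ are $\epsilon$-greedy behaviors for $w$ whose tie-breaking may depend on the preceding state-action pair.

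Let $\kappa$ be an upper bound on $\lambda_{\max}(\Sigma_P)/\lambda_{\min}(\Sigma_P)$ over all $w$ and $P\in\mathcal P(w)$. Let $\eta=(1-\gamma)\inf\lambda_{\min}(\Sigma_P)>0$, with the infimum over the same matrices. Define

$$
\mu=\mu(\gamma,\kappa)=\frac{2\sqrt\chi}{1+\chi},\qquad \chi=\kappa\,\frac{1+\gamma}{1-\gamma}.
$$

**Theorem 4.3.** *Let Assumptions 3.3, 4.1 and 4.2 hold, and let $\|u\|\le C_\Gamma\le\infty$. Suppose $\rho\ge0$ and $L\in[0,\mu)$ satisfy*

$$
\|w_P^*-u\|\le\rho+L\|w-u\|\qquad\text{for all }w\ne u,\ P\in\mathcal P(w).\tag{7}
$$

*Put*

$$
R_*=\frac{\rho}{\mu-L},\qquad \nu=\eta\Big(1-\frac L\mu\Big).
$$

*Then the iterates of (1) satisfy the following.*

*(i) Almost surely, $\limsup_t\|w_t-u\|\le R_*$. For all $R>R_*$ and $k>0$, $\Pr(\sup_{s\ge t}\|w_s-u\|>R)=\mathcal O(t^{-k})$.*

*(ii) If the operator is Lipschitz, with any constant, or $\epsilon$-greedy, then for every $m\ge1$,*

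$$
\big\|(\|w_t-u\|-R_*)_+\big\|_{L^m}=\mathcal O(\beta_t(\nu)).
$$

The proof is in Section B.1, and it uses (7) only for $\|w-u\|>R_*$. Condition (7) excludes no problem. The TD fixed points are bounded on the compact set $\mathcal P$, so (7) always holds with $L=0$ and $\rho$ the radius of a ball around $u$ containing them. The opposite case, $\rho=0$, gives convergence to a point.

**Corollary 4.4.** *Let Assumptions 3.3, 4.1 and 4.2 hold. Suppose the operator is continuous and $w\mapsto w^*_{P_w}$ is $L_w$-Lipschitz with $L_w<\mu$. Let $w_*$ be the fixed point of this map, and let $\|w_*\|\le C_\Gamma\le\infty$. Then $w_t\to w_*$ almost surely. If the operator is Lipschitz, then for every $m\ge1$,*

$$
(\mathbb E\|w_t-w_*\|^m)^{1/m}=\mathcal O\big(\beta_t(\eta(1-L_w/\mu))\big).
$$

*Proof.* Since $L_w<\mu\le1$, Banach's theorem gives a unique $w_*$. Apply Theorem 4.3 with $u=w_*$, $\rho=0$ and $L=L_w$. ∎

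Both the radius and the threshold are exact.

**Theorem 4.5.** *Fix $\gamma\in[0,1)$, $\kappa>1$, $\epsilon\in(0,1)$, $\rho,L\ge0$ and $R>0$ with $\rho+LR>\mu(\gamma,\kappa)R$. There are a finite MDP with $K=2$ and an $\epsilon$-softmax operator with the following properties.*

*(i) Assumptions 4.1 and 4.2 hold, every $\Sigma_P$ has condition number at most $\kappa$, and (7) holds with $u=0$. If $\rho=0$, then $w\mapsto w^*_{P_w}$ is $L$-Lipschitz and fixes $0$.*

*(ii) For all $c_\alpha>0$, $\epsilon_\alpha\in(0,1]$ and $R<\|w_0\|\le C_\Gamma\le\infty$,*

$$
\lim_{t_0\to\infty}\Pr\Big(\inf_{t\ge0}\|w_t\|>R\Big)=1.
$$

*If $L=0$, the same statement holds for the $\epsilon$-greedy operator.*

The MDP is described in Section 6, and the proof is in Section B.2. When $L<\mu$, the hypothesis says exactly that $R<R_*$. When $L>\mu$, it holds for every $R>0$, even with $\rho=0$.

**Significance of Theorem 4.3.** In the setting of (2), the projection alone gives $\|w_t-w_*\|\le2C_\Gamma$. The radius in (2) is below $2C_\Gamma$ only if $L_w<\eta/(12\sqrt2)$. Since $\|X\|=1$, we have $\eta\le1$ and may take $\chi\le2/\eta$. Hence $\mu\ge\chi^{-1/2}\ge\sqrt{\eta/2}$, and $L_w/\mu<1/12$.

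Thus, *whenever (2) is informative, SARSA converges to $w_*$ itself*, with $\nu\ge11\eta/12$. This confirms the possibility of convergence to a point under small rewards, which Zhang et al. (2023) raised from their experiments. For larger rewards, Theorem 4.3 gives a radius around $w_*$ of at most $2\sup_w\|w^*_{P_w}\|/\mu$, whatever $C_\Gamma$ is.

With $L=0$, Theorems 4.3 and 4.5 measure the cost of changing the policy at every step. Approximate policy iteration with complete evaluation visits only TD fixed points, so it stays within $\rho$ of $u$. SARSA can stay farther away by any factor below $1/\mu$, and by no factor above it. As $\gamma\to1$, this factor is asymptotic to $\sqrt{\kappa/(2(1-\gamma))}$.

The rate $\beta_t$ cannot be improved in general. Take one state, two actions with feature $1$ and rewards $\pm1$, the uniform policy and no projection. Then $u=0$, $\rho=L=0$, $\nu=1-\gamma$, and

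$$
\mathbb Ew_{t+1}^2=(1-\nu\alpha_t)^2\,\mathbb Ew_t^2+\alpha_t^2.
$$

This gives $\mathbb Ew_t^2=\Theta(\beta_t(\nu)^2)$ in all three regimes.

**Limitation of Theorem 4.3.** The radius is exact over the class of problems with given $(\gamma,\kappa,\rho,L)$ and $\kappa>1$. A particular problem can have a smaller region. The threshold is sharp for the true Lipschitz constant of $w\mapsto w^*_{P_w}$, which can be much smaller than the explicit estimate of it in Zhang et al. (2023). The boundary case $L_w=\mu$ is not decided. We do not track the constants in $\mathcal O(\cdot)$, and we say nothing about the returns of the learned policies.

## 5. Related Work

**Comparison with Zhang et al. (2023).** We take from that paper the problem, the learning rates and the use of $L_w$ as the governing parameter. Its proof follows the moving target $w^*_{P_{w_t}}$. The speed of that target is bounded through $C_\Gamma$, which produces the radius in (2). We measure the distance to a fixed ball and control the angle between $e$ and $M_P^\top e$. The angle bound, Lemma C.4, combines the stationarity inequality of Tsitsiklis & Van Roy (1997) with the argument behind Kantorovich's inequality. For $\gamma=0$ it is the classical bound on the angle of a positive operator (Gustafson, 1968).

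Melo et al. (2008) and Zou et al. (2019) prove convergence to a point under a small Lipschitz constant of the operator. Their conditions have a different form from ours, and we do not claim that Corollary 4.4 contains them. Kim & Laber (2026) improve the rate of Zou et al. for projected SARSA by a logarithmic factor. Gopalan & Thoppe (2022) describe $\epsilon$-greedy SARSA asymptotically by a differential inclusion, with states drawn from stationary distributions. Liu et al. (2025a,b) prove convergence rates to a bounded set for linear $Q$-learning with an adaptive-temperature softmax policy.

Recent finite-time results for iterate-dependent Markov chains assume Lipschitz kernels (Singh et al., 2026; Li et al., 2026). Chen & Maguluri (2026, Section 6.2) list discontinuous kernels, including $\epsilon$-greedy ones, as an open direction. Section 3 treats this case for finite chains under a Euclidean drift condition.

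The ingredients of Section 3 have earlier sources. Controlled Markov noise appears in the asymptotic theory of Borkar (2006), and corrected Lyapunov functions in Benveniste et al. (1990). Lemma C.1 is standard average-reward dynamic programming (Puterman, 1994), and Lemma C.2 is an exact penalty argument (Clarke, 1983).

## 6. A Diagnostic MDP

This section defines the MDP of Theorem 4.5. As in the example of Gordon (1996), the agent chooses among branches that share weights. Here it makes two choices in each cycle. One selects the point toward which the weights are pulled, and the other selects the matrix that pulls them. Both rotate with $w$, so the worst angle of Lemma C.4 is nearly attained in every direction.

The parameters are an integer $n\ge3$, numbers $\rho',L\ge0$, a planar rotation $Q$, and vectors $z_0=(1,0)^\top,z_1,\dots,z_\ell\in\mathbb R^2$. For $1\le j\le n$, let $O_j$ be the rotation by $2\pi j/n$. For $n<j\le n^2$, let $O_j=0$. These idle indices absorb most of the uniform exploration. Put $e_j=O_jz_0$.

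The actions are the pairs $(j,i)$ with $1\le j\le n^2$ and $i\in\{-1,1\}^2$. Each state stores a *target* $v$ from the finite set of vectors

$$
v(j,i)=\frac{Q(\rho'e_j+Ln\,i)}{1-\epsilon}.
$$

| state | feature of action $(j,i)$ | next state |
|---|---|---|
| $(\mathsf T,v)$ | $n^{-1}e_j+n^{-3}i$ | $(\mathsf B,v(j,i))$ |
| $(\mathsf B,v)$ | $0$ | $(\mathsf C,v)$ |
| $(\mathsf C,v)$ | $e_j$ | $(j,1,v)$ |
| $(j',k,v)$, $1\le k\le\ell$ | $O_{j'}z_k$ | $(j',k+1,v)$ if $k<\ell$, else $(\mathsf E,v)$ |
| $(\mathsf E,v)$ | $0$ | $(\mathsf E,v)$ or $(\mathsf T,v)$, each with probability $1/2$ |

The reward at $\mathsf B$ and $\mathsf E$ is zero. At every other state-action pair, the next feature $x'$ is determined by the current pair, and the reward is $(x-\gamma x')^\top v$. Here $x$ is the current feature and $v$ is the currently stored target. Every SARSA increment therefore has the form

$$
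x(x-\gamma x')^\top(v-w).\tag{8}
$$

The softmax temperature is $\iota=n^{-2}$.

## 7. Conclusion

The worst-case chattering radius of linear SARSA is $\rho/(\mu-L)$, and $\mu$ is the exact threshold on $L_w$ for guaranteed convergence to the fixed point. Neither result needs a projection, and the radius bound needs no continuity of the operator. Natural next questions concern the boundary case $L_w=\mu$, eligibility traces, and the quality of the policies visited inside the region.

## References

- Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- Borkar, V. S. (2006). Stochastic approximation with 'controlled Markov' noise. *Systems & Control Letters* 55.
- Chen, Z., Maguluri, S. T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley.
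- Gopalan, A., Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.
- Gordon, G. J. (1996). Chattering in SARSA($\lambda$). CMU Learning Lab report.
- Gordon, G. J. (2001). Reinforcement learning with function approximation converges to a region. *NeurIPS* 13.
- Gustafson, K. (1968). The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.* 74.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Kim, H., Laber, E. (2026). Implicit Q-learning and SARSA: liberating policy control from step-size calibration. arXiv:2601.18907.
- Li, J., Luo, Y., Zhang, X. (2026). Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.
- Liu, X., Xie, Z., Zhang, S. (2025a). Linear $Q$-learning does not diverge in $L^2$: convergence rates to a bounded set. arXiv:2501.19254.
- Liu, X., Xie, Z., Zhang, S. (2025b). Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. arXiv:2509.26442.
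- Melo, F. S., Meyn, S. P., Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML.*
- Perkins, T. J., Precup, D. (2003). A convergent form of approximate policy iteration. *NeurIPS* 15.
- Puterman, M. L. (1994). *Markov Decision Processes.* Wiley.
- Rummery, G. A., Niranjan, M. (1994). On-line Q-learning using connectionist systems. Technical report, University of Cambridge.
- Singh, R., Chandak, S., Moulines, E., Borkar, V. S., Bambos, N. (2026). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
- Sutton, R. S. (1999). Open theoretical questions in reinforcement learning. *EuroCOLT.*
- Tsitsiklis, J. N., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- Zhang, S., Tachet des Combes, R., Laroche, R. (2023). On the convergence of SARSA with linear function approximation. *ICML.* arXiv:2202.06828.
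- Zou, S., Xu, T., Liang, Y. (2019). Finite-sample analysis for SARSA with linear function approximation. *NeurIPS.*

## A. Proofs of Section 3

Throughout the appendices, $C$ is a deterministic constant that may change from line to line.

### A.1. Proof of Theorem 3.4

For $w\in\mathbb R^K$ and $q\in\mathcal Q_y$, define

$$
c^w_y(q)=\sum_{y'}q(y')\langle\nabla V(w),g(w,y,y')\rangle-\frac N{d_{\min}}\Delta_y(w,q).
$$

Let $\lambda(c^w)$ and $h(w,\cdot):=h_{c^w}$ be the gain and bias from Lemma C.1. We need three properties of $h$.

*Drift.* Since $d_P(y)\ge d_{\min}$, condition (4) gives $\lambda(c^w)\le f(w)$. Apply Lemma C.1(i) to $q=P_w(y,\cdot)$, whose penalty is zero:

$$
\sum_{y'}P_w(y,y')\big[\langle\nabla V(w),g(w,y,y')\rangle+h(w,y')\big]-h(w,y)\le f(w).\tag{9}
$$

*Continuity.* The maps $\nabla V$, $g$ and $\Delta_y$ are Lipschitz in $w$. Lemma C.1(ii) therefore gives

$$
|h(w,y)-h(w',y)|\le C(1+\|w\|+\|w'\|)\|w-w'\|.\tag{10}
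$$

*Size.* Let $B=\max_{y,y'}|\langle\nabla V(w),g(w,y,y')\rangle|$. We have $c_y^w(q)\le B$ for all $q$, and $c^w_y(P_w(y,\cdot))\ge-B$. Hence $|\lambda(c^w)|\le B$. In the notation of Lemma C.1, $h^P\le2TB$ for every $P$, while $h^{P_w}\ge-2TB$. Thus

$$
|h(w,y)|\le2TB\le C\|\nabla V(w)\|(1+\|w\|).\tag{11}
$$

Now put $g_t=g(w_t,Y_t,Y_{t+1})$ and

$$
U_t=V(w_t)+\alpha_th(w_t,Y_t),\qquad I_{t+1}=\langle\nabla V(w_t),g_t\rangle+h(w_t,Y_{t+1})-h(w_t,Y_t).
$$

Smoothness and $V\circ\Gamma\le V$ give $V(w_{t+1})\le V(w_t)+\alpha_t\langle\nabla V(w_t),g_t\rangle+C\alpha_t^2\|g_t\|^2$. Consequently,

$$
\begin{aligned}
U_{t+1}-U_t\le{}&\alpha_tI_{t+1}+C\alpha_t^2\|g_t\|^2+\alpha_t\big[h(w_{t+1},Y_{t+1})-h(w_t,Y_{t+1})\big]\\
&+(\alpha_{t+1}-\alpha_t)h(w_{t+1},Y_{t+1}).
\end{aligned}
$$

We have $\|w_{t+1}-w_t\|\le\alpha_t\|g_t\|\le C\alpha_t(1+\|w_t\|)$ and $0\le\alpha_t-\alpha_{t+1}\le\alpha_t/(t_0+t)\le\alpha_t^2/c_\alpha$. By (10) and (11), each of the last three terms is at most $C\alpha_t^2(1+\|w_t\|^2)$.

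Set $\xi_{t+1}=I_{t+1}-\mathbb E[I_{t+1}|\mathcal F_t]$. By (9), $\mathbb E[I_{t+1}|\mathcal F_t]\le f(w_t)$, which proves (5). The bound (6) follows from (11). ∎

### A.2. Proof of Corollary 3.6

For $a\ge0$, let $\phi_a(w)=(\|w-u\|-a)_+$ and $V_a=\phi_a^2/2$. The gradient of $V_a$ is $w$ minus its projection onto the ball of radius $a$ around $u$. It is Lipschitz, has norm $\phi_a(w)$, and points along $w-u$. Since $\Gamma(u)=u$ and $\Gamma$ is nonexpansive, $V_a\circ\Gamma\le V_a$. For $\theta>0$, put

$$
F_{a,\theta}(w,P)=\langle\nabla V_a(w),\bar g_P(w)\rangle+\theta\phi_a(w)^2.
$$

**Lemma A.1.** *Suppose $F_{a,\theta}(w,P)\le\psi(w)+N\Delta(w,P)$ on $\mathbb R^K\times\mathcal P$, where $\psi\ge0$ and $\|\psi(w_t)\|_{L^m}=\mathcal O(\alpha_t)$ for all $m$. Then $\|\phi_a(w_t)\|_{L^m}=\mathcal O(\beta_t(\theta))$ for all $m$. Moreover, for all $a'>a$ and all $m,k$,*

$$
\mathbb E\big[(1+\|w_t\|)^m\,\mathbf 1\{\|w_t-u\|>a'\}\big]=\mathcal O(t^{-k}).\tag{12}
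$$

*Proof.* Apply Theorem 3.4 to $V_a$ with $f=-\theta\phi_a^2+\psi$. Write $\phi_t=\phi_a(w_t)$ and $W_t=U_t+\alpha_t$. Since $1+\|w_t\|\le C(1+\phi_t)$, (6) and Young's inequality give

$$
|U_t-\phi_t^2/2|\le\alpha_t/2+C\alpha_t\phi_t^2.
$$

Beyond a deterministic time, we therefore have $W_t\ge\phi_t^2/4$ and $\phi_t^2\ge2W_t-C\alpha_t(1+W_t)$. Then (5) and (6) yield

$$
0\le W_{t+1}\le Z_t+\alpha_t\xi_{t+1},\qquad \xi_{t+1}^2\le C(W_t+W_t^2),
$$

where

$$
Z_t=(1-2\theta\alpha_t+C\alpha_t^2)W_t+C\alpha_t^2+\alpha_t\psi(w_t)\ge W_t/2.
$$

Fix an even $m\ge4$. Write $\omega_t=\|W_t\|_{L^m}$, $b=\|Z_t\|_{L^m}$ and $d=\|\alpha_t\xi_{t+1}\|_{L^m}$. In the binomial expansion of $(Z_t+\alpha_t\xi_{t+1})^m$, the term linear in $\xi_{t+1}$ has mean zero. By Hölder's inequality,

$$
\omega_{t+1}^m\le b^m+2^m(b^{m-2}d^2+d^m)\le(b^2+2^md^2)^{m/2}.
$$

Also $d^2\le C\alpha_t^2\omega_t(1+\omega_t)$ and $\omega_t\le2b$. Hence $\omega_{t+1}\le b+C\alpha_t^2(1+\omega_t)$, and the triangle inequality for $b$ gives

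$$
\omega_{t+1}\le(1-2\theta\alpha_t+C\alpha_t^2)\,\omega_t+C\alpha_t^2.
$$

If $\epsilon_\alpha<1$, then for large $t$ the coefficient of $\omega_t$ is at most $1-\theta\alpha_t$, and $\alpha_{t+1}\ge(1-\theta\alpha_t/2)\alpha_t$. The bound $\omega_t\le B\alpha_t$ then propagates by induction for any sufficiently large $B\ge2C/\theta$.

If $\epsilon_\alpha=1$, the product of the coefficients from time $i+1$ to $t-1$ is at most $C(i/t)^{2\theta c_\alpha}$, because $\sum_t\alpha_t^2<\infty$. Thus $\omega_t\le Ct^{-2\theta c_\alpha}\sum_{i=1}^ti^{2\theta c_\alpha-2}$.

In both cases $\omega_t=\mathcal O(\beta_t(\theta)^2)$. Since $\phi_t^2\le4W_t$, the first claim follows.

For every $m'\ge m$, the integrand in (12) is at most $C_{m'}\phi_t^{m'}$. As $\beta_t(\theta)$ decays polynomially, a large $m'$ gives (12). ∎

We now prove the corollary in three steps.

*Reduction to a compact set.* By Assumptions 3.2 and 3.5(i), there is $\bar R>0$ such that

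$$
\langle w-u,\bar g_P(w)\rangle\le-\tfrac{\nu_0}2\|w-u\|^2\qquad\text{for }\|w-u\|\ge\bar R,\ P\in\mathcal P.
$$

Hence $F_{\bar R,\nu_0/2}\le0$ everywhere, and Lemma A.1 applies with $\psi=0$ and $N=0$.

Let $\mathcal K=\{w:\|w-u\|\le\bar R+1\}$. By (12), any function $\psi(w)=C(1+\|w\|)^2\mathbf 1\{w\notin\mathcal K\}$ meets the moment requirement of Lemma A.1. For fixed $a$ and large $C$, it dominates $F_{a,\nu}$ outside $\mathcal K$. The lemma therefore applies to $(a,\nu)$ as soon as

$$
F_{a,\nu}\le N\Delta\quad\text{on }\mathcal K\times\mathcal P\text{ for some }N.\tag{13}
$$

*Part (ii).* The function $F_{R,\nu}$ is Lipschitz on bounded sets. By Assumption 3.5(ii), it is nonpositive whenever $P\in\mathcal P(w)$. Lemma C.2(ii) gives (13) with $a=R$.

*Part (i).* Fix $a\in(R,R')$. On the compact set $\mathcal K\cap\{\|w-u\|\ge a\}$, consider

$$
\frac{\langle w-u,\bar g_P(w)\rangle}{\|w-u\|}+\nu\phi_a(w).
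$$

For $P\in\mathcal P(w)$ this is at most $-\nu(a-R)<0$. By Lemma C.2(i), it is at most a multiple of $\Delta$ for all $P\in\mathcal P$. Multiplying by the bounded nonnegative function $\phi_a$ gives (13), since $F_{a,\nu}=0$ for $\|w-u\|\le a$. Now apply (12) with $a'=R'$ and exponent $k+1$, and sum over times $s\ge t$. Letting $R'$ decrease to $R$ along a sequence gives the almost sure statement. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.3

Recursion (1) is (3) with $g(w,y,y')=(r(y)+\gamma x(y')^\top w-x(y)^\top w)x(y)$, which is affine in $w$. Every $P\in\mathcal P$ satisfies

$$
P((s,a),(s',a'))\ge p(s'|s,a)\inf_w\pi_w(a'|s').
$$

So Assumption 4.1 implies Assumption 3.1. The mean field is

$$
\bar g_P(w)=b_P-M_Pw=M_P(w_P^*-w).
$$

By Lemma C.4, $w^\top M_Pw\ge(1-\gamma)d_{\min}\lambda_{\min}(X^\top X)\|w\|^2$. Since $b_P$ is bounded, Assumption 3.5(i) holds.

Let $e=w-u$ with $\|e\|>R_*$, and let $P\in\mathcal P(w)$. By (7) and Lemma C.4,

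$$
\begin{aligned}
\langle e,\bar g_P(w)\rangle&=-e^\top M_Pe+\langle M_P^\top e,\,w_P^*-u\rangle\\
&\le-e^\top M_Pe\,\Big(1-\frac{\rho+L\|e\|}{\mu\|e\|}\Big)\\
&=-e^\top M_Pe\,\Big(1-\frac L\mu\Big)\Big(1-\frac{R_*}{\|e\|}\Big)\\
&\le-\nu\|e\|(\|e\|-R_*).
\end{aligned}
$$

This is Assumption 3.5(ii) with $R=R_*$. Corollary 3.6 and Lemma C.3 finish the proof. ∎

### B.2. Proof of Theorem 4.5

Choose $\rho'\in[0,\rho]$, with $\rho'<\rho$ if $\rho>0$, such that $\sigma:=L+\rho'/R>\mu(\gamma,\kappa)$. Then choose $\kappa'\in(1,\kappa)$ with $\mu(\gamma,\kappa')<\sigma$.

**Step 1: features with a nearly extremal angle.** Let $\varsigma=\sqrt{1-\gamma^2}$, let $E$ be the rotation by $\arccos\gamma$, and let $S=\operatorname{diag}(\sqrt{\kappa'},1)$. The matrix $\bar M=S(I-\gamma E^\top)S$ satisfies

$$
\bar M^\top=\varsigma\begin{pmatrix}\varsigma\kappa'&\gamma\sqrt{\kappa'}\\-\gamma\sqrt{\kappa'}&\varsigma\end{pmatrix}.
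$$

For $a=(a_1,a_2)^\top=(\sqrt{1-\gamma},\sqrt{\kappa'(1+\gamma)})^\top$, multiplication gives $\bar M^\top a=\varsigma\sqrt{\kappa'}\,(a_2,a_1)^\top$. Therefore

$$
\frac{a^\top\bar Ma}{\|a\|\|\bar M^\top a\|}=\frac{2a_1a_2}{a_1^2+a_2^2}=\mu(\gamma,\kappa').
$$

Let $O$ be the rotation taking $\hat a$ to $z_0$. Put $z_k=OSE^kz_0$ for $1\le k\le\ell$, put $z_{\ell+1}=0$, and define

$$
\Sigma_0=\sum_{k=0}^\ell z_kz_k^\top,\qquad M_0=\sum_{k=0}^\ell z_k(z_k-\gamma z_{k+1})^\top.
$$

The angle of $E$ lies in $(0,\pi/2]$, so $\frac2\ell\sum_{k=1}^\ell E^kz_0(E^kz_0)^\top\to I$ as $\ell\to\infty$. Hence $\frac2\ell\Sigma_0\to OS^2O^\top$ and $\frac2\ell M_0\to O\bar MO^\top$. Fix $\ell$ so large that $\Sigma_0$ has condition number below $\kappa$, $M_0$ is invertible, and

$$
z_0^\top M_0z_0<\sigma\|M_0^\top z_0\|.\tag{14}
$$

Let $Q$ be the rotation taking $z_0$ to $M_0^\top z_0/\|M_0^\top z_0\|$. We use the MDP of Section 6 with these parameters and a large $n$. Its chain is irreducible and aperiodic under every positive policy, and the $e_j$ span $\mathbb R^2$. So Assumptions 4.1 and 4.2 hold.

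**Step 2: stationary averages.** Fix $P\in\mathcal P$. Each of the phases $\mathsf T,\mathsf B,\mathsf C$ and $k=1,\dots,\ell$ has stationary probability $1/\tau$, where $\tau=\ell+5$.

Under $d_P$ conditioned on phase $\mathsf C$, let $J$ be the chosen index and $v_{\mathsf C}$ the stored target. Conditioned on phase $\mathsf T$, let $x_{\mathsf T}$ be the feature and $v_{\mathsf T}$ the stored target. Both targets have the law of $v(j,i)$, where $(j,i)$ is the action chosen at $\mathsf T$. The pair $(J,v_{\mathsf C})$ is unchanged along a branch, so (8) gives

$$
\begin{aligned}
\tau\Sigma_P&=\mathbb E[O_J\Sigma_0O_J^\top]+\mathbb E[x_{\mathsf T}x_{\mathsf T}^\top],\\
\tau M_P&=\mathbb E[O_JM_0O_J^\top]+\mathbb E[x_{\mathsf T}x_{\mathsf T}^\top],\\
\tau b_P&=\mathbb E[O_JM_0O_J^\top v_{\mathsf C}]+\mathbb E[x_{\mathsf T}x_{\mathsf T}^\top v_{\mathsf T}].
\end{aligned}\tag{15}
$$

We have $\Pr(J\le n)\ge\epsilon/n$ and $\|x_{\mathsf T}\|\le2/n$. The condition number of $\Sigma_P$ is thus at most

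$$
\frac{\lambda_{\max}(\Sigma_0)+4/(\epsilon n)}{\lambda_{\min}(\Sigma_0)},
$$

which is below $\kappa$ for large $n$.

**Step 3: the TD fixed points.** For $w\ne0$, let $O_w$ be the rotation taking $z_0$ to $\hat w$. We prove the rest of (i). We also show that, as $n\to\infty$,

$$
\tau M_P\to(1-\epsilon)O_wM_0O_w^\top,\qquad w_P^*\to Q(\rho'\hat w+Lw),\tag{16}
$$

uniformly over $\|w\|=R$ and $P\in\mathcal P(w)$. A uniformly chosen action has $j\le n$ with probability $1/n$, and its target has mean zero.

*Softmax.* Here $P=P_w$. The actions at $\mathsf T$ and $\mathsf C$ are independent of the stored target, so (15) gives $b_P=M_P\,\mathbb Ev_{\mathsf C}$. At $\mathsf T$ the logits are $n\,e_j^\top w+i^\top w/n$, and the softmax distribution factorizes over $j$ and the two coordinates of $i$. Hence

$$
w_{P_w}^*=Q\big(\rho'\bar e(w)+Ln\tanh(w/n)\big),\qquad \bar e(w)=\frac{\sum_je_j\exp(n\,e_j^\top w)}{\sum_j\exp(n\,e_j^\top w)},
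$$

with $\tanh$ applied coordinatewise. We have $\|\bar e(w)\|\le1$, and $w\mapsto n\tanh(w/n)$ is 1-Lipschitz and fixes $0$. This proves (i).

Now let $\|w\|=R$ and $\delta\in(0,1)$. For large $n$, at both $\mathsf T$ and $\mathsf C$, the softmax mass of the indices with $e_j^\top\hat w\le1-\delta$ is at most

$$
n^2\exp\big(-nR(\cos(\pi/n)-1+\delta)\big)\to0.
$$

Every other index has $j\le n$ and $\|O_j-O_w\|=\|e_j-\hat w\|\le\sqrt{2\delta}$. Since $\delta$ is arbitrary and $n\tanh(w/n)\to w$ uniformly on the circle, (16) follows.

*Greedy, with $L=0$.* Let $w\neq0$ and $P\in\mathcal P(w)$. Each row of $P$ is a row of $P_{w'}$ for weights $w'$ arbitrarily close to $w$. For $w'$ close enough, every greedy action of $w'$ is greedy for $w$. So, given the preceding state-action pair, the action is uniform with probability $\epsilon$ and is otherwise greedy for $w$.

At $\mathsf T$ and $\mathsf C$, a greedy action has $j\le n$ and $\|O_j-O_w\|\le\pi/n$. The pair preceding $\mathsf C$ determines $v_{\mathsf C}$. Hence

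$$
\mathbb E[O_JM_0O_J^\top\mid v_{\mathsf C}]=(1-\epsilon)O_wM_0O_w^\top+\mathcal O(1/n),\qquad \mathbb Ev_{\mathsf C}=\rho'Q\hat w+\mathcal O(1/n).
$$

The targets are bounded by $\rho'/(1-\epsilon)$, and $M_0$ is invertible. So (15) gives (16) uniformly over *all* $w\ne0$ and $P\in\mathcal P(w)$. Since $L=0$ forces $\rho>0$ and thus $\rho'<\rho$, condition (7) holds for large $n$.

**Step 4: outward drift.** On $\|w\|=R$, the limit of $w_P^*$ in (16) is $\sigma RQ\hat w$. Planar rotations commute, so uniformly on this circle,

$$
\tau\langle\hat w,M_P(w_P^*-w)\rangle\to(1-\epsilon)R\big(\sigma\|M_0^\top z_0\|-z_0^\top M_0z_0\big).
$$

The limit is positive by (14). Fix $n$ so large that (i) holds and the left side is positive on the circle. The set $\{(w,P):P\in\mathcal P(w)\}$ is closed. By compactness, there are $c,\zeta>0$ with $R+3\zeta<\|w_0\|$ and

$$
\langle\hat w,\bar g_P(w)\rangle>2c\qquad\text{for }R\le\|w\|\le R+3\zeta,\ P\in\mathcal P(w).
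$$

**Step 5: the iterates do not cross the annulus.** Choose a smooth function $V$ that depends only on $\|w\|$ and is nonincreasing in it, with the following properties:

- $\|\nabla V\|\le1$ everywhere;
- $\nabla V=0$ unless $R<\|w\|<R+3\zeta$;
- $\|\nabla V\|=1$ for $R+\zeta\le\|w\|\le R+2\zeta$.

Since $C_\Gamma>R+3\zeta$, we have $V\circ\Gamma=V$. Apply Lemma C.2(i) to $2c-\langle\hat w,\bar g_P(w)\rangle$ on the annulus and multiply by $\|\nabla V\|$. This gives (4) with $f=-2c\|\nabla V\|$. Theorem 3.4 applies, with $|\xi_{t+1}|\le C$ and $|U_t-V(w_t)|\le C\alpha_t$.

Let $t_0$ be large. Suppose $t$ is the first time with $\|w_t\|<R+\zeta$, and let $s-1$ be the last earlier time with $\|w_{s-1}\|>R+2\zeta$. Then

$$
\|w_s\|\ge(1-C\alpha_0)\|w_{s-1}\|-C\alpha_0>R+\tfrac32\zeta.
$$

So $V(w_t)-V(w_s)\ge\zeta/2$, and $f(w_i)=-2c$ for $s\le i<t$. For large $t_0$, (5) implies

$$
\frac\zeta4\le U_t-U_s\le\sum_{i=s}^{t-1}\alpha_i(\xi_{i+1}-c).\tag{17}
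$$

For fixed $s$, put $\theta=2c/(C^2\alpha_s)$. By Hoeffding's lemma, $\exp\big(\theta\sum_{i=s}^{t-1}\alpha_i(\xi_{i+1}-c)\big)$ is a supermartingale in $t$. The maximal inequality bounds the probability that the sum in (17) ever reaches $\zeta/4$ by $e^{-\theta\zeta/4}$. A union bound over $s$ gives

$$
\Pr\Big(\inf_t\|w_t\|<R+\zeta\Big)\le\sum_{s\ge0}\exp\Big(-\frac{c\,\zeta\,(t_0+s)^{\epsilon_\alpha}}{2C^2c_\alpha}\Big).
$$

The constants do not depend on $t_0$, so the right side tends to zero as $t_0\to\infty$. ∎

## C. Technical Lemmas

Fix $y_0\in\mathcal Y$, and let $\tilde P$ be $P$ with column $y_0$ set to zero. Under Assumption 3.1, $(I-\tilde P)^{-1}=\sum_{k\ge0}\tilde P^k$ exists. By compactness, its row sums are bounded by some $T<\infty$ on $\mathcal P$.

**Lemma C.1.** *For continuous functions $c_y:\mathcal Q_y\to\mathbb R$, put $c^P(y)=c_y(P(y,\cdot))$ and*

$$
\lambda(c)=\max_{P\in\mathcal P}d_P^\top c^P,\qquad h^P=(I-\tilde P)^{-1}(c^P-\lambda(c)\mathbf 1),\qquad h_c(y)=\max_{P\in\mathcal P}h^P(y).
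$$

*(i) For all $y$ and $q\in\mathcal Q_y$, $\;c_y(q)+q^\top h_c-h_c(y)\le\lambda(c)$.*

*(ii) $\|h_c-h_{c'}\|_\infty\le2T\sup_{y,q}|c_y(q)-c'_y(q)|$.*

*Proof.* Part (ii) follows from the definitions, because $\lambda$ is 1-Lipschitz in the supremum norm.

For (i), let $P^*$ maximize the continuous function $\mathbf 1^\top h^P$, and write $h^*=h^{P^*}$. For every $P\in\mathcal P$,

$$
h^P-h^*=(I-\tilde P)^{-1}\big(c^P-\lambda(c)\mathbf 1+\tilde Ph^*-h^*\big).
$$

Coordinate $y$ of the last bracket depends only on row $y$ of $P$, and it vanishes if that row agrees with $P^*$. Suppose some $q\in\mathcal Q_y$ made it positive. Replacing row $y$ of $P^*$ by $q$ would then strictly increase $\mathbf 1^\top h^P$, a contradiction. So the bracket is nonpositive for every $P$, and $h_c=h^*$.

The cycle formula for stationary distributions gives $h^P(y_0)=(d_P^\top c^P-\lambda(c))/d_P(y_0)$. The maximum of this over $P$ is zero. Hence $h_c(y_0)=0$ and $\tilde Ph_c=Ph_c$. Nonpositivity of the bracket is now exactly (i). ∎

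**Lemma C.2.** *Let $\mathcal K\subset\mathbb R^K$ be compact. Under either condition below, $F\le N\Delta$ on $\mathcal K\times\mathcal P$ for some $N\ge0$.*

*(i) $F$ is continuous on $\mathcal K\times\mathcal P$, and $F(w,P)<0$ for $w\in\mathcal K$ and $P\in\mathcal P(w)$.*

*(ii) The family is regular, $F$ is Lipschitz on bounded subsets of $\mathbb R^K\times\mathcal P$, and $F(w,P)\le0$ for all $w$ and $P\in\mathcal P(w)$.*

*Proof.* In case (i), $\Delta$ is positive on the compact set $\{F\ge0\}$, hence bounded away from zero there. Since $F$ is bounded, a large $N$ works.

In case (ii), take $(w',P')$ from the definition of regularity. Because $\Delta\le2|\mathcal Y|$, the point $w'$ lies in a fixed bounded set. Thus $F(w,P)\le F(w',P')+CH\Delta(w,P)\le CH\Delta(w,P)$. ∎

**Lemma C.3.** *Lipschitz operators and $\epsilon$-greedy operators induce regular families.*

*Proof.* Given $(w,P)$, let $(w_y,q_y)\in G_y$ attain $\Delta_y(w,P(y,\cdot))$.

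For a Lipschitz operator, $q_y=P_{w_y}(y,\cdot)$, and so

$$
|P(y,\cdot)-P_w(y,\cdot)|_1\le|P(y,\cdot)-q_y|_1+C\|w_y-w\|.
$$

Take $w'=w$ and $P'=P_w$.

For an $\epsilon$-greedy operator, partition $\mathbb R^K$ according to the sets of maximizing actions at all states. There are finitely many cells, and $P_w$ is constant on each. A nonempty cell is defined by homogeneous linear equations and strict inequalities, so its closure is a polyhedral cone. Hence, for each $y$, there is a cone $\mathcal C_y=\{v:B_yv\le0\}$ from a finite list with $w_y\in\mathcal C_y$ and $\mathcal C_y\times\{q_y\}\subseteq G_y$.

Hoffman's (1952) bound states that for every matrix $B$ there is $H_B<\infty$ with $\operatorname{dist}(w,\{v:Bv\le0\})\le H_B\|(Bw)_+\|$ for all $w$. Apply it to the matrix obtained by stacking the $B_y$. Since $\|(B_yw)_+\|\le\|B_y\|\|w-w_y\|$, there is $w'\in\bigcap_y\mathcal C_y$ with $\|w-w'\|\le C\sum_y\|w-w_y\|$. Only finitely many stacked matrices occur, so $C$ is uniform. The matrix $P'$ with rows $q_y$ lies in $\mathcal P(w')$, which proves regularity. ∎

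**Lemma C.4.** *Let $P$ be irreducible, and let $\Sigma_P$ be positive definite with condition number at most $\kappa$. For every $e\in\mathbb R^K$,*

$$
e^\top M_Pe\ge(1-\gamma)\|e\|_{\Sigma_P}^2\qquad\text{and}\qquad e^\top M_Pe\ge\mu(\gamma,\kappa)\,\|e\|\,\|M_P^\top e\|.
$$

*Proof.* Drop the subscript $P$. Let $x,x'$ be consecutive features of the stationary chain. Both have second moment $\Sigma$, and $M=\Sigma-\gamma\,\mathbb E[xx'^\top]$. Thus

$$
|a^\top(M-\Sigma)b|\le\frac\gamma2\big(\|a\|_\Sigma^2+\|b\|_\Sigma^2\big).
$$

Taking $a=b=e$ gives the first claim.

Put $m_-=(1-\gamma)\lambda_{\min}(\Sigma)$, $m_+=(1+\gamma)\lambda_{\max}(\Sigma)$ and $c=(m_++m_-)/2$. For unit vectors $a,b$, polarization gives

$$
\begin{aligned}
a^\top Mb&\le\frac{1+\gamma}4\|a+b\|_\Sigma^2-\frac{1-\gamma}4\|a-b\|_\Sigma^2\\
&\le\frac{m_+}4\|a+b\|^2-\frac{m_-}4\|a-b\|^2=\frac{m_+-m_-}2+c\,a^\top b.
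\end{aligned}
$$

Hence $\|M^\top-cI\|\le(m_+-m_-)/2$. Expanding $\|M^\top e-ce\|^2$ yields

$$
2c\,e^\top Me\ge\|M^\top e\|^2+m_-m_+\|e\|^2\ge2\sqrt{m_-m_+}\,\|e\|\,\|M^\top e\|.
$$

Finally, $m_+/m_-\le\chi$, and $2\sqrt z/(1+z)$ decreases for $z\ge1$. So $\sqrt{m_-m_+}/c\ge\mu$, which proves the second claim. ∎
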